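# Exact Local Gain Margins for Neural Network Control of Positive Plants: Lur'e Certificates for Channel Delays of Bounded Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the gain margin for local exponential stability of a stable positive plant with interval uncertainty in feedback with a neural network (NN). The activations are Lipschitz and have one-sided derivatives. Each sensor and actuator has its own bounded time-varying delay, of arbitrary size but prescribed multiplicity (squared $L_2$ gain). We define an index from static weighted $\ell_q$ inequalities and prove that the loop is stable when the index is below one and is not when it exceeds one. The network need not be monotone, and the closed loop need not be positive. For these activations, the test contains the sector certificate of Montazeri and Siami, and it can certify gains larger by an unbounded factor even for constant delays. The converse relies on independent time-varying delays.

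## I. Introduction

Learning-enabled controllers often exchange data with an uncertain plant over links that delay and reorder samples. When a stability test rejects such a loop, the designer needs to know whether the controller is unsafe or the test is conservative.

Sufficient conditions for NN loops come from quadratic constraints [2] and learned Razumikhin functions [3]. Montazeri and Siami [1], building on the positive Aizerman theory of [4], [5], enclose the network in a linear sector. Their main result [1, Thm. 4] gives stability for all constant delays and nonnegative histories if the lower endpoint system is positive and the upper one is Hurwitz.

Exact delay-independent conditions are known for positive linear systems [6] and monotone systems [7]. For nonmonotone positive systems, Bokharaie and Mason [8] obtain a sufficient condition from a monotone envelope. Sufficient conditions in weighted $\ell_q$ norms appear in [9], [10].

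The closest converse results we know concern linear systems. They treat arbitrary asynchronous updates [11] or arbitrary time-varying operators bounded in one fixed signal norm [12], [13]. Here the feedback is a given nonlinear network, the channel operators are pure delays, and the right norm depends on the network. Our contributions, under Assumption 1 below, are:

**1) Certificates with Free Exponents**: We replace the sector by weighted $\ell_q$ inequalities. These give decay rates and regions of attraction under time-varying delays and uncertainty, for feedback of either sign (Theorem 1). The hypotheses of [1] are a special case (Corollary 1).

**2) An Exact Gain Margin**: For independent channel delays of given multiplicity, these certificates decide local exponential stability at every loop gain except the critical one (Theorem 2). This converse is the main result.

**3) Separation from Earlier Tests**: Explicit ReLU networks show that sector tests, and certificates restricted to any finite list of exponents, are conservative by unbounded factors as the dimension grows.

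Theorem 1 is a small-gain argument of classical type. The converse starts with convex separation, as in lossless scaling results and recently in [14]. The use of all exponents at once is borrowed from catalytic majorization [15], and Lemma 2 is a variant of the local-global principle of [16].

### A. Notation

Vector and matrix inequalities are entrywise. We write $\|\cdot\|$ for the maximum norm, its induced norm, and the supremum norm of a history. Lebesgue measure is $|\cdot|$, and $z_\pm=\max(\pm z,0)$. Constants $c$ may change from line to line.

## II. Problem Statement and Motivation

### A. Problem Description

Consider the loop

$$
\begin{aligned}
\dot x&=A(t)x+Bw,\qquad y=Cx,\qquad u=K(t)z+\Psi(z),\\
z_k(t)&=y_k(t-\tau_k(t)),\qquad w_j(t)=u_j(t-\sigma_j(t)),
\end{aligned}\tag{1}
$$

with $x\in\mathbb R^n$, $y\in\mathbb R^p$ and $u\in\mathbb R^m$. The functions $A(t)\in[\underline A,\overline A]$, $K(t)\in[\underline K,\overline K]$ and $\tau_k(t),\sigma_j(t)\in[0,h]$ are Borel on $\mathbb R$. The history $\phi$ of $x$ is continuous on $[-2h,0]$.

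**Assumption 1.** $\underline A$ is Metzler, $\overline A$ is Hurwitz, and $B,C\ge0$. The map $\Psi$ is a feedforward NN with $\Psi(0)=0$. Its activations are globally Lipschitz and have one-sided derivatives everywhere.

This covers ReLU, tanh and sigmoid networks, and it ensures unique global solutions. We treat two settings together.

- In the *signed setting*, $\mathbb K=\mathbb R$ and histories are arbitrary.
- In the *positive setting*, $\mathbb K=\mathbb R_+$, histories are nonnegative, and $\underline Kz+\Psi(z)\ge0$ for all small $z\ge0$.

**Definition 1 (Multiplicity).** A delay $\tau$ has multiplicity at most $\kappa$ if $|\{t:t-\tau(t)\in\Omega\}|\le\kappa|\Omega|$ for every Borel set $\Omega$.

Equivalently, the delay operator has $L_2$ gain at most $\sqrt\kappa$. Constant delays and reorderings without duplication have multiplicity one. An absolutely continuous delay with $\dot\tau\le d<1$ has multiplicity at most $1/(1-d)$.

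We fix multiplicity bounds $\kappa_s,\kappa_a\in[1,\infty)$ for the sensor delays $\tau_k$ and the actuator delays $\sigma_j$, and put $\kappa=\kappa_s\kappa_a$.

**Definition 2.** The loop is *delay-independently stable* if for every $h$ there are $M,\alpha,r_0>0$ such that $\|x(t)\|\le Me^{-\alpha t}\|\phi\|$ for all $t\ge0$, all admissible matrices and delays, and all $\mathbb K^n$-valued histories with $\|\phi\|\le r_0$.

The system studied in [1] is

$$
\dot x=A_0x+\sum_{i=1}^\ell\big[A_ix(t-\tau_i)+B_i\Phi(C_0x(t-\tau_i))\big].\tag{2}
$$

It has the form (1) with $A=A_0$, $B=I$, $C=\mathbf 1_\ell\otimes I$, $K=[A_1\ \cdots\ A_\ell]$, $\Psi(z)=\sum_iB_i\Phi(C_0z^{(i)})$ and $\sigma_j=0$.

### B. Challenges and Limits of Existing Methods

A sector or a monotone envelope bounds each network output separately. It therefore allows all outputs to be extremal together, although they may peak at different inputs. A norm bound retains this information, but it is unclear which norm to use, or whether the failure of all of them implies instability.

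To prove instability we must build a nondecaying trajectory. Delays can move values in time but cannot change them. At multiplicity one they also cannot duplicate useful samples or keep discarding unwanted ones.

## III. Preliminaries and Background

### A. Positive Systems

We use two standard facts [17]. A Metzler matrix $H$ is Hurwitz if and only if $H\xi<0$ for some $\xi>0$. By comparison, the transition matrix of $A(\cdot)$ from time $s$ to time $t\ge s$ lies between $0$ and $e^{\overline A(t-s)}$.

Fix $\alpha_A>0$ with $\|e^{\overline At}\|\le ce^{-\alpha_At}$, and define

$$
g(t)=Ce^{\overline At}B\ge0,\qquad G=\int_0^\infty g(t)\,dt=-C\overline A^{-1}B.
$$

### B. Tangent Networks

**Lemma 1.** There is a Lipschitz, positively homogeneous network $\Psi_0$ with $\Psi(z)=\Psi_0(z)+o(\|z\|)$.

*Proof.* Let $\nu^*$ be the preactivation of a neuron at $z=0$. Its activation satisfies $\varphi(\nu^*+\nu)=\varphi(\nu^*)+\varphi_0(\nu)+o(|\nu|)$, where $\varphi_0$ is linear on each half-line. Since $\varphi_0$ is Lipschitz, these expansions compose layer by layer. ∎

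For bias-free ReLU networks, $\Psi_0=\Psi$. In the positive setting, rescaling shows that $\underline Kz+\Psi_0(z)\ge0$ for all $z\ge0$.

### C. Positive Polynomials

Pólya's theorem [18, §2.24], in one variable, states that if a real Laurent polynomial $f$ is positive on $(0,\infty)$, then $(1+X)^Nf$ has nonnegative coefficients for all large $N$.

**Lemma 2.** Let $P_1,\dots,P_R$ be vectors of real Laurent polynomials such that, for each $X>0$, some $P_i(X)>0$. Then there are Laurent polynomials $f_i$ with nonnegative coefficients such that every entry of $\sum_if_iP_i$ is nonzero and has nonnegative coefficients.

*Proof.* The signs of all entries are constant near $0$ and near $\infty$. Hence there are $b>1$ and members $P_-,P_+$ of the family with $P_->0$ on $(0,1/b]$ and $P_+>0$ on $[b,\infty)$.

On $I=[1/(4b),4b]$, take a continuous partition of unity subordinate to the sets $\{P_i>0\}$. Approximate the square roots of its members by polynomials $s_i$. For close approximations and small $\varepsilon>0$, the vector $U=\sum_i(s_i^2+\varepsilon)P_i$ is positive on $I$. Put

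$$
U_N=U+\big(X/(2b)\big)^NP_++(2bX)^{-N}P_-.
$$

On $I$, each added term is either positive or uniformly $O(2^{-N})$. On $[4b,\infty)$ the $P_+$ term dominates for large $N$, because $X/(2b)\ge2$ and the entrywise ratio of the other terms to $P_+$ is bounded by a fixed polynomial. The interval $(0,1/(4b)]$ is symmetric.

Thus, for large $N$, the entries of $U_N$ and the multipliers of the $P_i$ in it are positive on $(0,\infty)$. Multiply by a high power of $1+X$. ∎

## IV. Main Results

This section has three parts. We first define the certificates, then show that they imply stability, and finally prove that they give the exact gain margin.

### A. Weighted Norm Certificates

A *channel* is a sensor or actuator index together with a sign. We write $\hat z=(z_+,z_-)$ for the vector of channel values, and put $\hat G=\operatorname{diag}(G,G)$ and $\hat g=\operatorname{diag}(g,g)$. In the positive setting only positive channels are kept, and hats have no effect.

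Let $\Gamma=\{z\in\mathbb K^p:\|z\|\le\bar z\}$, where $0<\bar z\le\infty$.

**Definition 3 (Certificate).** Let $F$ be a network and $S$ a set of channels. A *block in $S$ of level $\lambda$* consists of an exponent $q\in[1,\infty]$ and nonnegative diagonal weights $D$ and $E$ on the sensor and actuator channels. The weights vanish outside $S$, are not all zero, and satisfy

$$
\|D\hat G\omega\|_q\le\|E\omega\|_q,\tag{3}
$$

$$
\kappa^{1/q}\|E\hat u\|_q\le\lambda\|D\hat z\|_q,\qquad u=Kz+F(z).\tag{4}
$$

These must hold for all $K\in[\underline K,\overline K]$, all $\omega\ge0$ supported in $S$, and all $z\in\Gamma$ with $\hat z$ supported in $S$.

A *certificate of level $\lambda$ for $F$ on $\Gamma$* is a sequence of such blocks in sets $S_1,\dots,S_J$. Here $S_1$ contains all channels, $S_{i+1}$ is $S_i$ without the channels of positive weight in block $i$, and $S_{J+1}=\emptyset$.

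A certificate thus has one positive weight per channel and one exponent per block. For fixed finite $q$, conditions (3) and (4) are linear in the $q$th powers of the weights. Our index is

$$
\mu_\kappa=\inf\{\lambda>0:\ \Psi_0\text{ has a certificate of level }\lambda\text{ on }\mathbb K^p\}.\tag{5}
$$

It is finite: take $D=I$ and let $E$ be a large multiple of $I$. Replacing $B$ by $sB$, with $s>0$, multiplies $\mu_\kappa$ by $s$, as one sees by replacing $E$ with $sE$.

### B. Positivity-Based Verification

**Theorem 1 (Regional Certificate).** Let Assumption 1 hold, and let $\Psi$ have a certificate of level $\lambda<1$ on $\Gamma$ with exponents $q_1,\dots,q_J$. In the positive setting, assume also that $\underline Kz+\Psi(z)\ge0$ on $\Gamma$. Put $\vartheta=\sum_i1/q_i$. There are $M\ge1$ and $\alpha>0$, independent of $h$, such that

$$
\|x(t)\|\le M(1+h)^\vartheta e^{-\alpha t/(1+h)}\|\phi\|\tag{6}
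$$

for all admissible matrices and delays and all $\mathbb K^n$-valued histories with $\|C\|M(1+h)^\vartheta\|\phi\|\le\bar z$. These solutions remain in $\mathbb K^n$, and their outputs remain in $\Gamma$. If every $q_i=\infty$, no multiplicity bound is needed.

*Proof.* Let $\pi$ clip each coordinate onto $\Gamma$, and first use the feedback $u=K\pi(z)+\Psi(\pi(z))$. In the positive setting this gives $u\ge0$ and hence $x\ge0$. We prove (6) for the clipped loop. The bound on $\phi$ then keeps $y$, and therefore $z$, in the box $\Gamma$, so the clipping is inactive. Constants below do not depend on $h$.

*Setup.* Variation of constants gives

$$
\hat y(t)\le ce^{-\alpha_At}\|\phi\|\mathbf 1+\int_0^t\hat g(t-s)\hat w(s)\,ds.\tag{7}
$$

An entry of $g$ vanishes identically if the same entry of $G$ is zero. We can therefore choose $\varrho>1$ and $\alpha_0\in(0,\alpha_A)$ with

$$
\int_0^\infty e^{\alpha_0t}g(t)\,dt\le\varrho G,\qquad \varrho\lambda e^{2\alpha_0}<1.
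$$

For $i\ge1$ put $\alpha_i=2^{-i}\alpha_0/(1+h)$ and $\Theta_i=(1+h)^{1/q_1+\dots+1/q_i}\|\phi\|$.

We claim that, on the channels outside $S_{i+1}$, the entries of $\hat y(t)$ and $\hat u(t)$ are at most $c\Theta_ie^{-\alpha_it}$. Since $\alpha_ih\le\alpha_0$, the same then holds for $\hat z$ and $\hat w$.

*Induction.* Let $(q,D,E)$ be block $i$. Let $\hat z^\circ$ and $\hat w^\circ$ be the parts of $\hat z$ and $\hat w$ outside $S_i$; they vanish when $i=1$. Setting the corresponding coordinates of $\pi(z)$ to zero gives a point to which (4) applies. Lipschitz continuity yields

$$
\kappa^{1/q}\|E\hat u\|_q\le\lambda\|D\hat z\|_q+c\|\hat z^\circ\|.\tag{8}
$$

Fix $T<\infty$, and let $[f]$ be the $L_q$ norm of $e^{\alpha_it}\|f(t)\|_q$ up to time $T$, read as a supremum if $q=\infty$. The lower limit is $-2h$ for $y$, $-h$ for $z$ and $u$, and $0$ for $w$.

The claim for $i-1$ gives $[\hat z^\circ]+[\hat w^\circ]\le c\Theta_i$. In this norm, the sensor and actuator delays have gains at most $e^{\alpha_0}\kappa_s^{1/q}$ and $e^{\alpha_0}\kappa_a^{1/q}$. By (8),

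$$
[E\hat w]\le\lambda e^{2\alpha_0}[D\hat y]+c\Theta_i.
$$

Apply Young's inequality to each entry of (7). Then apply (3) to the vector $\omega$ of norms of the entries of $\hat w$ in $S_i$. The history contributes at most $c(2h)^{1/q}\|\phi\|$, so

$$
[D\hat y]\le\varrho[E\hat w]+c\Theta_i.
$$

Together these give $[E\hat w]\le c\Theta_i$, uniformly in $T$.

By (3), a sensor channel of positive weight receives no input from an actuator channel of weight zero in $S_i$. Hölder's inequality in (7) therefore proves the claim for the sensor channels of block $i$. Inequality (8) then proves it for the actuator channels.

For $i=J$ we obtain $\|w(t)\|\le c\Theta_Je^{-\alpha_Jt}$, and (6) follows by variation of constants. ∎

**Corollary 1 (The Sector Test).** Consider (2) with activations as in Assumption 1 and with the hypotheses of [1, Thm. 4]:

**(I)** $\gamma_1y\le\Phi(y)\le\gamma_2y$ on a box $[0,\bar y]$, with $\bar y>0$.

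**(II)** $\underline A_0$ is Metzler, $B_i,C_0\ge0$, and $\underline A_i+B_i\gamma_1C_0\ge0$.

**(III)** $H=\overline A_0+\sum_iM_i$ is Hurwitz, where $M_i=\overline A_i+B_i\gamma_2C_0$.

Then Theorem 1 applies in the positive setting with one block and $q=\infty$.

*Proof.* Choose $\xi>0$ with $H\xi<0$. Then $\omega=-\overline A_0\xi>\sum_iM_i\xi\ge0$, so $\overline A_0$ is Hurwitz and $G\omega=C\xi$. On a box $\Gamma$ where every $C_0z^{(i)}\le\bar y$, we have $0\le Kz+\Psi(z)\le\sum_iM_iz^{(i)}$. The weights $D=\operatorname{diag}(C\xi)^{-1}$ and $E=\operatorname{diag}(\omega)^{-1}$ therefore give the level $\max_j(\sum_iM_i\xi)_j/\omega_j<1$. ∎

This recovers [1, Thm. 4], locally for a local sector and globally for a global one.

### C. Exactness of the Certificates

**Theorem 2 (Exact Gain Margin).** Let Assumption 1 hold, in either setting.

**(I)** If $\mu_\kappa<1$, the loop (1) is delay-independently stable in the sense of Definition 2.

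**(II)** If $\mu_\kappa>1$, it is not. This remains true if we allow only $A\equiv\overline A$, piecewise constant $K$, and piecewise affine delays. In the positive setting we may also fix $K\equiv\overline K$.

Consequently, with $B$ replaced by $sB$, $s>0$, the loop is stable for $s\mu_\kappa<1$ and is not for $s\mu_\kappa>1$.

*Proof of (I).* Theorem 1 applies to $\Psi_0$ with $\bar z=\infty$. Fix $h$. Choose $T\ge2h$ so that every solution of this tangent loop is bounded by $\|\phi\|/4$ on $[T-2h,T]$.

By Lemma 1 and Gronwall's inequality, the solution of (1) with the same data differs from it by $o(\|\phi\|)$ on $[0,T]$, uniformly in the matrices and delays. Small histories are therefore halved in time $T$. In the positive setting, small solutions stay nonnegative by the clipping argument above. The admissible data are invariant under time shifts, so iteration gives exponential decay. ∎

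For (II), fix $\lambda\in(1,\mu_\kappa)$. Starting from all channels, remove blocks of level $\lambda$ for as long as possible. There is no certificate of this level, so we reach a **nonempty set $S$ containing no block of level $\lambda$**.

Steps A and B find finitely many operating points that supply one another's inputs. Step C turns them into a trajectory.

#### Step A: A surplus at every exponent

We use two kinds of *jobs*.

- A *network job* is a triple $(\mathsf z,\mathsf u,K)$ with $\mathsf z\in\mathbb K^p$, $\hat{\mathsf z}$ supported in $S$, and $K\in[\underline K,\overline K]$, such that $(K\mathsf z+\Psi_0(\mathsf z))_j/\mathsf u_j>1$ whenever $\mathsf u_j\ne0$. In the positive setting we require $K=\overline K$. The job consumes $\hat{\mathsf z}$ and produces $\hat{\mathsf u}$.
- A *plant job* is a pair $(\mathsf w,\delta)$ with duty ratio $\delta\in(0,1]$. Here $\mathsf w\in\mathbb K^m$ is nonnegative or nonpositive, and $\hat{\mathsf w}$ is supported in $S$. The job consumes $\hat{\mathsf w}$ and produces $\hat{\mathsf y}$, where $\mathsf y=\delta G\mathsf w$.

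Multiplying the vectors of a job by a positive number gives another job. A *plan* is a finite list of jobs with durations $d>0$. For real $q$, with the convention $0^q=0$, its *surplus* on a channel $\chi\in S$ is

$$
\begin{cases}
\kappa_s\sum_{\rm plant}d\,\hat{\mathsf y}_\chi^q-\sum_{\rm net}d\,\hat{\mathsf z}_\chi^q,&\chi\text{ a sensor channel},\\[2pt]
\kappa_a\sum_{\rm net}d\,\hat{\mathsf u}_\chi^q-\sum_{\rm plant}\delta d\,\hat{\mathsf w}_\chi^q,&\chi\text{ an actuator channel}.
\end{cases}\tag{9}
$$

**Lemma 3.** For every real $q$, some plan has positive surplus on all of $S$. Moreover, there are plans $\Pi_+$ and $\Pi_-$ such that, on every channel of $S$:

- $\Pi_+$ produces a positive value larger than every value it consumes;
- $\Pi_-$ produces a positive value smaller than every positive value it consumes.

*Proof.* Let $q\ge1$. Use only $\delta=1$, and modify (9) by multiplying the sensor consumption by $\lambda^q$. The modified surplus vectors form a convex cone.

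Suppose this cone misses the open positive orthant. By separation, some nonzero $(a,b)\ge0$, indexed by the sensor and actuator channels of $S$, has nonpositive inner product with the whole cone. Put $D=\operatorname{diag}(\kappa_sa)^{1/q}$ and $E=\operatorname{diag}(b)^{1/q}$.

Adding the inequalities for plant jobs of the two signs gives (3). Letting $\mathsf u\to K\mathsf z+\Psi_0(\mathsf z)$ in those for network jobs gives (4). In the positive setting, (4) for $\overline K$ implies (4) for every $K$. We have found a block in $S$, a contradiction. Hence some plan has positive modified surplus, and so positive surplus.

Next take $q\ge1$ with $\lambda^{q/2}\ge\kappa\,\#S$. By Carathéodory's theorem for cones, the plan just found needs at most $\#S$ jobs. Scaling each job by $d^{1/q}$ lets us take all durations equal to one. Now scale the plant jobs by $\lambda^{-1/2}$. On every channel of $S$,

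$$
\kappa\sum(\text{produced})^q>\lambda^{q/2}\sum(\text{consumed})^q.
$$

The largest produced value therefore exceeds the largest consumed one. This is $\Pi_+$.

For $q<1$, give every plant job of $\Pi_+$ the duty ratio $\delta$ and the duration $\delta^{-(1+q)/2}$. As $\delta\to0$, sensor production in (9) grows like $\delta^{(q-1)/2}$, and actuator consumption is $O(\delta^{(1-q)/2})$. The surplus becomes positive.

Finally, to obtain $\Pi_-$ from $\Pi_+$, multiply every $\mathsf w$ by a large number and then take $\delta$ small. ∎

#### Step B: Balancing every signal value

**Lemma 4.** There are $\beta>1$, $\zeta\in(0,1)$, a plan, and a label $\mathsf y^\sharp$ for each of its plant jobs, with these properties.

**(a)** $\mathsf y^\sharp$ has the sign pattern of $\mathsf y$, and corresponding nonzero entries differ by a factor of at most $\beta$. Some label is nonzero.

**(b)** Each network job remains a job when the entries of $\mathsf z$ are multiplied by any factors in $[\beta^{-2},\beta^2]$.

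**(c)** For every real $v\ne0$ and all $k,j$,

$$
\sum_{{\rm net}:\,\mathsf z_k=v}d\le\zeta\kappa_s\sum_{{\rm plant}:\,\mathsf y^\sharp_k=v}d,\qquad
\sum_{{\rm plant}:\,\mathsf w_j=v}\delta d\le\kappa_a\sum_{{\rm net}:\,\mathsf u_j=v}d.
$$

*Proof.* For some $Q$, the plan $\Pi_+$ has positive surplus for all $q\ge Q$, and $\Pi_-$ for all $q\le-Q$. The gaps in Lemma 3 are strict, so we can choose $Q$ to work also after small relative changes of the nonzero values and of $\kappa_s$. By compactness, finitely many further plans cover $[-Q,Q]$, and this too survives small changes. We thus have a finite family of plans covering all real $q$.

Take $\beta$ and $\zeta$ close to one. Round the nonzero magnitudes in $\mathsf z,\mathsf u,\mathsf w$ to adjacent integer powers of $\beta$, keeping signs. Round the new outputs $\delta G\mathsf w$ in the same way to define the labels. Since $G\ge0$ and $\mathsf w$ has one sign, all relative changes are small. The inequalities defining network jobs are strict, so (b) holds.

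In (9), replace $\mathsf y$ by $\mathsf y^\sharp$ and $\kappa_s$ by $\zeta\kappa_s$. The surplus of plan $i$ becomes a vector $P_i(X)$ of Laurent polynomials in $X=\beta^q$, and Lemma 2 applies. The coefficient of $X^\nu$ is the right side minus the left side of (c), for the value of magnitude $\beta^\nu$ on that channel.

Multiplication by $aX^\nu$, with $a>0$, scales values by $\beta^\nu$ and durations by $a$. Addition concatenates plans. Hence $\sum_if_iP_i$ describes a plan satisfying (c) on $S$, and nothing is consumed outside $S$. Scaling preserves (b) and the accuracy of the labels.

The set $S$ contains a sensor channel, since otherwise network jobs would produce nothing, contrary to Lemma 3. The corresponding entry of $\sum_if_iP_i$ has a positive coefficient, so some label is nonzero. ∎

#### Step C: Realization by delays

*Proof of Theorem 2(II).* Suppose that Definition 2 holds for the restricted data in (II). Take the plan of Lemma 4, normalized to total duration at most one. We choose, in this order, a tolerance $\eta\le1$, a length $L$, an integer $N\ge7$, and an amplitude $r$. Constants $c$ do not depend on these four numbers.

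*Schedule.* Divide time into frames of length $L$, grouped into cycles with frames $1,\dots,N$. Numbers outside this range refer to neighboring cycles.

Give each network job a slot of length $dL$ in frame $1$, and each plant job a slot of length $dL$ in frame $2$. Call the last fraction $\zeta$ of a plant slot its *tail*. Let $A\equiv\overline A$. Let $K(t)$ be the job's matrix in each network slot, and $\overline K$ elsewhere.

We specify delays by their reading maps $t\mapsto t-\tau(t)$. Let $\kappa'\ge1$, and let $R,R'$ be finite unions of half-open intervals with $|R|\le\kappa'|R'|$. There is a piecewise affine injection $R\to R'$ of slope $1/\kappa'$. If such an injection is prescribed on finitely many subintervals of $R$, it extends to $R$, because the remaining lengths satisfy the same inequality. We use this with $\kappa'=\kappa_s$ for sensors and $\kappa'=\kappa_a$ for actuators.

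Sensor $k$ reads as follows.

- In a network slot with $\mathsf z_k\ne0$, it reads tails in frame $2-N$ with $\mathsf y_k^\sharp=\mathsf z_k$. Lemma 4(c) makes this possible injectively.
- During the rest of frame $1$, it reads frame $0$.
- In frame $2$, it reads unused parts of frames $2-N$ and $0$.
- Its delay is $2L$ in frame $3$, and $L$ in frames $4,\dots,N$.

For actuator $j$, divide each plant slot into pieces of length at most $\eta$.

- If $\mathsf w_j\ne0$, reserve for the first fraction $\delta$ of each piece an image in the slots of frame $1$ with $\mathsf u_j=\mathsf w_j$. Lemma 4(c) again provides room. Read this image until the integral of $w_j$ over the piece reaches $r\delta\mathsf w_j$ times the length of the piece. We check below that this happens.
- During the rest of frame $2$, read frame $0$.
- In frame $3$, read unused parts of frames $0$ and $1$.
- In all other frames, use the delay $2L$.

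Every reading map is causal and injective, with slopes $1$ or $1/\kappa'$. The delays therefore have the required multiplicities, and they are bounded by $h=(N+1)L$.

*Induction hypothesis.* At the start of frame $2$, assume:

1. $\|x\|\le\eta r$ on frames $-1,0,1$;
2. $\|x\|\le c_0r$ on frame $2-N$, with $c_0$ fixed below;
3. $y_k/(r\mathsf y_k^\sharp)\in[\beta^{-2},\beta^2]$ on every tail in frame $2-N$ with $\mathsf y_k^\sharp\ne0$.

*Network slots.* In such a slot, $z/r$ differs from $\mathsf z$ by factors in $[\beta^{-2},\beta^2]$ in its nonzero entries, and by $O(\eta)$ in its zero entries. By Lemma 4(b), compactness and Lemma 1, for all small $\eta$ and $r$,

$$
u_j(t)/(r\mathsf u_j)>1\qquad\text{whenever }\mathsf u_j\ne0.
$$

Each actuator thus reaches its target integral before exhausting its reservation.

Conditions 1 and 3 alone give $\|u\|\le cr$ on frame $1$ and $\|u\|\le c\eta r$ on frame $0$. Hence $\|x\|\le c_0r$ on frame $2$, for a constant $c_0$ depending only on the loop and the plan. We also take $c_0\ge\|\overline A^{-1}B\mathsf w\|$ for every plant job. This renews condition 2.

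*Plant slots.* Consider a slot starting at $t_0$. There $w-r\delta\mathsf w$ is the sum of a term of size $O(\eta r)$ and a term of size $O(r)$ with zero integral on each piece. The latter has a primitive of size $O(\eta r)$. Variation of constants and one integration by parts give

$$
\|x(t)+r\delta\overline A^{-1}B\mathsf w\|\le cr\big(e^{-\alpha_A(t-t_0)}+\eta\big).
$$

On the tail, therefore, $\|y/r-\mathsf y\|\le c(e^{-\alpha_A(1-\zeta)dL}+\eta)$. Fix $\eta$ small and then $L$ large. By Lemma 4(a), condition 3 is renewed.

*Decay of the leftover samples.* On frames $3,4,5$, the input $w$ is read from $u$ on frames $0,\dots,3$. These values are computed from $y$ on frames $2-N,-1,0,1$. Hence $\|x\|\le cr$ on frames $3,4,5$. On frames $6,\dots,N+1$, the schedule gives

$$
\dot x(t)=\overline Ax(t)+B\big[\overline KCx(t-3L)+\Psi(Cx(t-3L))\big].
$$

This is an admissible loop with a constant delay. By supposition it is locally exponentially stable, with constants independent of $N$. Choose $N$ so that $\|x\|\le\eta r$ on frames $N-1,N,N+1$ for all small $r$. This renews condition 1. In the positive setting, all signals remain nonnegative for small $r$.

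*Initialization.* Let $t=0$ be the start of a frame $2$, and use the actuator delay $2L$ before that time. Choose a history that vanishes on frames $-1,0,1$ and equals $-r\delta\overline A^{-1}B\mathsf w$ on the tails of frame $2-N$. Interpolate linearly between these sets and extend by a constant to the left. This history is $\mathbb K^n$-valued, satisfies conditions 1–3, and has norm at most $c_0r$.

Condition 3 now holds in every cycle. Some label is nonzero, so $x$ does not tend to zero. Since $h$ is fixed and $r$ can be arbitrarily small, Definition 2 is contradicted. ∎

For positive loops whose interval $[\underline K,\overline K]$ has positive width in every entry, the index takes a simpler form.

**Corollary 2 (One Exponent).** In the positive setting, suppose that $G$ has no zero row or column. Suppose also that $\overline Kz+\Psi_0(z)>0$ for every nonzero $z\ge0$, which holds if $\underline K<\overline K$. Then

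$$
\mu_\kappa=\inf_{1\le q\le\infty}\kappa^{1/q}\rho_q,\qquad
\rho_q=\inf_{D,E}\ \|DGE^{-1}\|_q\sup_{0\ne z\ge0}\frac{\|E(\overline Kz+\Psi_0(z))\|_q}{\|Dz\|_q},
$$

where $D$ and $E$ range over diagonal matrices with positive diagonal.

*Proof.* Consider the first block of a certificate. If $D\ne0$, then (3) forces $E\ne0$, so $E\ne0$ in every case. Testing (4) at the coordinate vectors shows that all sensor weights are positive. Testing (3) then does the same for the actuator weights. Thus there is only one block, and (3) means $\|DGE^{-1}\|_q\le1$. Rescaling $E$ gives the formula. ∎

## V. Examples

Throughout, $A=-I$ and $B=C=I$, so $G=I$. Unless stated otherwise, $K=0$.

**E1) Every exponent is needed.** In the positive setting, fix $q_0\in[1,\infty]$ and $n\ge3$. Consider the bias-free ReLU network

$$
\Psi_j(z)=\tfrac13(n-1)^{1/q_0}\Big(\min_{k\ne j}z_k-z_j\Big)_++\tfrac13n^{-1/q_0}\max_kz_k.
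$$

The first term is nonzero for at most one $j$. Each of the two terms has $\ell_{q_0}$ gain at most $1/3$, so $\rho_{q_0}\le2/3$. By Theorem 1, the loop is globally exponentially stable from nonnegative histories for all bounded delays of multiplicity one, including all constant delays.

For any $q$, we have $\rho_q\ge\inf_D\sup_z\|D\Psi(z)\|_q/\|Dz\|_q$. Test $z=\mathbf 1-e_j$ at an index of largest weight, and $z=e_j$ at an index of smallest weight. This gives

$$
\rho_q\ge\tfrac13(n-1)^{|1/q-1/q_0|}.\tag{10}
$$

Any finite list of exponents that omits $q_0$ thus understates the gain margin by a factor that is unbounded in $n$.

Take $q_0=3$. The exponents $1$, $2$ and $\infty$ each lose a factor of at least $\frac12(n-1)^{1/6}$. By Corollary 1, the test of [1] loses at least $\frac12(n-1)^{1/3}$, however its sector is chosen. The envelope inequality of [8, Thm. III.2] fails at the vector $\mathbf 1$ once $n\ge28$.

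**E2) Several blocks are needed.** Place two copies of E1 side by side, with $q_0=1$ and $q_0=\infty$, and take $n\ge11$ and $\kappa=1$. One block for each copy gives $\mu_1\le2/3$. By (10), a certificate with a single block has level at least $\frac13\sqrt{n-1}>1$.

Now couple the copies through $K=\varepsilon\mathbf 1\mathbf 1^\top$. Corollary 2 applies, and the lower bound persists. By Theorem 2, every $\varepsilon>0$ destroys delay-independent stability.

**E3) A smooth network with mixed signs.** In the signed setting, let $\Psi(z)=\tanh(Wz)$. Here $W=\gamma\mathsf H/\sqrt n$, $\gamma>0$, and $\mathsf H$ is a symmetric Hadamard matrix of order $n\ge2$. The positivity hypothesis of [1] fails. We claim that

$$
\mu_\kappa=\gamma\sqrt{\min(\kappa,n)}.
$$

The upper bound follows from $D=E=I$ with $q=2$ or $q=\infty$.

For the lower bound, take the first block of any certificate. Condition (3) gives $D\le E$, so $E\ne0$ and $\kappa^{1/q}\|E\widehat{Wz}\|_q\le\lambda\|E\hat z\|_q$ for all $z$. Applying this twice, with $W^2=\gamma^2I$, gives $\lambda\ge\kappa^{1/q}\gamma$. This settles $q\le2$. Choosing $z=\pm\mathsf He_j$ so that $Wz$ lies on a channel of largest weight gives $\lambda\ge\gamma\sqrt n(\kappa/n)^{1/q}$. This settles $q\ge2$.

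Since $|\tanh\nu|\le|\nu|$, the two certificates above also hold globally for $\Psi$. The loop is therefore globally exponentially stable if $\gamma^2\min(\kappa,n)<1$, and it violates Definition 2 if $\gamma^2\min(\kappa,n)>1$.

## VI. Conclusion

For stable positive plants with NN feedback satisfying Assumption 1, weighted $\ell_q$ certificates give the exact local gain margin under independent channel delays of prescribed multiplicity. They contain the sector test of [1] and remove its requirement of closed-loop positivity.

We leave the critical case $\mu_\kappa=1$ undecided. When the delays must be constant or shared between channels, we claim only sufficiency. The regions of attraction in Theorem 1 are inner estimates. Checking (4) is an NN verification problem, and efficient methods for it are a natural next step.
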